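# On the sample size needed for the existence of the weighted bridge penalized precision matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted bridge penalized Gaussian likelihood estimator exists with probability one exactly when the sample size reaches the maximum likelihood threshold of its graph of unpenalized entries. We give a combinatorial formula for this threshold that is correct to within an absolute constant factor for every graph, and that can be approximated in polynomial time. We also determine asymptotically how many entries can be left unpenalized.

**AMS 2000 subject classifications:** Primary 62H12; secondary 52C25, 05C35.
**Keywords and phrases:** Gaussian graphical model, maximum likelihood threshold, matrix completion, rigidity.

## 1. Introduction

We write $A'$ for the transpose of a matrix $A$, $\langle A\rangle$ for its column space, and $\mathbb S^p_+$ for the set of symmetric positive definite $p\times p$ matrices. The cardinality of a set $J$ is $|J|$, and a subscript $J$ restricts a vector or a subspace to the coordinates in $J$. The subgraph of $G$ induced by $U$ is $G[U]$. The degeneracy of $G$ is the largest minimum degree of a subgraph. The letter $C$ denotes absolute constants.

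Let the $n$ columns of $X\in\mathbb R^{p\times n}$ be independent $N_p(0,\Sigma)$ vectors with $\Sigma\in\mathbb S^p_+$, and let $S=XX'/n$. When the mean is estimated, $n$ is one less than the number of observations. The weighted bridge estimator is

$$\hat\Omega=\arg\min_{\Omega\in\mathbb S^p_+}\Big\{\mathrm{tr}(\Omega S)-\log\det\Omega+\frac\lambda q\sum_{i,j}m_{ij}|\omega_{ij}|^q\Big\},\tag{1}$$

with $\lambda>0$, $q\in[1,2]$ and a symmetric non-negative weight matrix $M$. The case $q=1$ is the weighted graphical lasso (Yuan and Lin, 2007; Friedman, Hastie and Tibshirani, 2008).

Rothman and Forzani (2014) reduced the existence of (1) to a positive definite completion problem. The required sample size is therefore the maximum likelihood threshold $\mathrm{mlt}(G)$ of the graph $G$ of unpenalized entries. This is the least $n$ for which the maximum likelihood estimator in the Gaussian graphical model on $G$ exists with probability one.

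The problem of finding $\mathrm{mlt}(G)$ goes back to Dempster (1972). Buhl (1993) placed it between the clique number and the treewidth plus one. Uhler (2012) bounded it by the generic completion rank $\mathrm{gcr}(G)$, which is at most the degeneracy plus one (Gross and Sullivant, 2018; see also Ben-David, 2014). Blekherman and Sinn (2019) showed that all of these bounds can have the wrong order: the complete bipartite graph $K_{m,m}$ has threshold about $2\sqrt m$. They asked whether $\mathrm{gcr}(G)$ is bounded by a function of $\mathrm{mlt}(G)$. Bernstein et al. (2024) obtained lower bounds from globally rigid subgraphs. Combined with theorems of Villányi (2025) and Mader (1972), these place the threshold between a multiple of the square root of the degeneracy and the degeneracy plus one. Bernstein (2026) surveys the subject.

To our knowledge, the order of $\mathrm{mlt}(G)$ within this range has not been determined for general graphs. We determine it, and we find asymptotically the largest number of entries that (1) can leave unpenalized.

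## 2. Properties of the threshold

### 2.1. Sample size for solution existence

Let $G_M$ have vertex set $\{j:m_{jj}=0\}$, with $i\ne j$ adjacent when $m_{ij}=0$. By Theorems 1 and 2 of Rothman and Forzani (2014), (1) has a solution if and only if some $\bar\Sigma\in\mathbb S^p_+$ agrees with $S$ on the unpenalized entries. For $q=1$, apply their condition to $(1-\alpha)S+\alpha\bar\Sigma$ with small $\alpha>0$. Penalized diagonal entries of $\bar\Sigma$ can be made arbitrarily large. Hence a solution exists with probability one if and only if $n\ge\mathrm{mlt}(G_M)$. We assume that $G_M$ has a vertex, since otherwise a solution always exists.

Given a graph $G=(V,E)$, choose $R\subset V$ and a non-zero $\sigma\in\{-1,0,1\}^{V\setminus R}$. Call a pair $\{i,j\}\subset V\setminus R$ *frustrated* if $\sigma_i+\sigma_j\ne0$ and either $i=j$ or $ij\in E$. Let $w$ be the number of frustrated pairs. Thus $w$ counts the vertices in the support of $\sigma$, and the edges of $G-R$ that meet the support without joining opposite signs.

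We call $(R,\sigma)$ a *piece* if the support of $\sigma$ has at least $2\sqrt w$ vertices. The *order* of a piece is $|R|+\lceil2\sqrt w\rceil$, and the order of a vertex is its degree plus one. Define

$$\beta(G)=\max_{\emptyset\ne U\subset V}\ \min\{\text{order of a vertex or a piece of }G[U]\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that every graph $G$ satisfies*

$$\beta(G)/C\le\mathrm{mlt}(G)\le\beta(G).$$

*In particular, (1) has a solution with probability one if $n\ge\beta(G_M)$, and has no solution with positive probability if $n<\beta(G_M)/C$.*

All proofs are in Appendix A. If only vertices were allowed in its definition, $\beta(G)$ would be the degeneracy plus one. So, up to a constant factor, there is only one way for the threshold to fall below the degeneracy. The dense parts of the graph must be small and, once a few vertices are removed, nearly bipartite and nearly isolated. The proof also shows that the rigidity lower bound of Bernstein et al. (2024) always has the right order.

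**Example 1.** For the banded weights $m_{ij}=1(|i-j|>k)$ with $k<p$, we have $\beta=\mathrm{mlt}=k+1$. For $K_{m,m}$, the bipartition gives $\beta\le\lceil2\sqrt{2m}\rceil$. Now suppose that $G$ has minimum degree $d$, and that no subgraph on at most $d^2/16$ vertices has average degree above $d/2$. The support of a piece of order at most $d/2$ would induce such a subgraph. Hence $\beta(G)>d/2$ and $\mathrm{mlt}(G)\ge d/C$.

**Corollary 1.** *A deterministic polynomial time algorithm approximates $\mathrm{mlt}(G)$ to within an absolute constant factor.*

**Corollary 2.** *Every graph satisfies $\mathrm{gcr}(G)\le\mathrm{mlt}(G)^2/4+C\,\mathrm{mlt}(G)$.*

A quadratic bound already follows from Villányi (2025). The constant $1/4$ is best possible, by the formulas of Blekherman and Sinn (2019) for $K_{m,m}$.

### 2.2. The number of unpenalized entries

In this section the diagonal is unpenalized. Let $e(p,n)$ be the largest number of pairs $i<j$ with $m_{ij}=0$ for which (1) has a solution with probability one.

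**Theorem 2.** *Let $k=p-n\ge1$. If (1) has a solution with probability one, then at least $\lfloor k^2/4\rfloor$ pairs $i<j$ are penalized. If $p\le n(n+1)/2$, then some weight matrix with at most $(k+\sqrt{2k}+2)^2/4$ penalized pairs gives a solution with probability one.*

**Theorem 3.** *Let $h=n(n+1)/2$, and write $p=ah+r$ with integers $a\ge 0$ and $0\le r<h$. Then*

$$\big|e(p,n)-(ah^2+r^2)/4\big|\le Cnp.$$

Together these determine $e(p,n)$ to within a factor $1+o(1)$ as $n\to\infty$, uniformly in $p$. Generic linear constraints on $\Omega$ must number $k(k+1)/2$ to save $k$ observations (Bernstein, Gortler and Theran, 2023). By Theorem 2, when $p\le h$, well placed penalties need asymptotically half as many entries, and no fewer. When $p/n^2\to\infty$ as well, $e(p,n)\sim n^2p/8$, whereas counting parameters suggests $np$.

The closest earlier results to Theorem 2 that we know are the minimum degree conditions for rigidity of Krivelevich, Lew and Michaeli (2024) and Jordán, Liu and Villányi (2025). These are sharp when the dimension is a small fraction of the number of vertices. The lower bound in Theorem 2 has no such restriction.

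## 3. Discussion

The upper bound in Theorem 1 has no hidden constant, so it can be used to certify a weight matrix. The constant in our lower bound is very large, and we have not tried to reduce it. The exact computation of $\mathrm{mlt}(G)$ remains open. Our results concern existence with probability one, and existence with high probability may require fewer observations.

## Appendix A: Proofs

The rows of $X,\Phi\in\mathbb R^{V\times m}$ are written as column vectors $x_i,\phi_i$. We call $X$ *generic* if its entries are algebraically independent over $\mathbb Q$. A homogeneous linear system with coefficients in $\mathbb Q[X]$ has its maximum rank at every generic $X$. Each solution at a generic $X$ extends to a solution that depends smoothly on $X$ nearby.

A *stress* of $G$ at $X$ is a symmetric $\Omega$ with $\Omega X=0$ and $\omega_{ij}=0$ for non-adjacent $i\ne j$. A *flex* is a matrix $\Phi$ with

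$$x_i'\phi_j+x_j'\phi_i=0\quad\text{whenever }i=j\text{ or }ij\in E.\tag{2}$$

It is *linear on $J$* if some matrix $T$ has $\phi_i=Tx_i$ for all $i\in J$. A graph is *$m$-rigid* if it has at least $m$ vertices and every flex at a generic $X$ with $m$ columns is linear on $V$ with $T'=-T$.

We use three published results.

**(P1)** $\mathrm{mlt}(G)\le n$ if and only if no generic $X$ with $n$ columns has a non-zero positive semidefinite stress (Blekherman and Sinn, 2019, Proposition 1.5).

**(P2)** If $G$ has an $m$-rigid subgraph, then $\mathrm{mlt}(G)\ge m$. Indeed, rescale the rows so that $x_i'=(z_i',1)$, and write $\phi_i'=(a_i',b_i)$. Then (2) becomes $b_i=-a_i'z_i$ and $(a_i-a_j)'(z_i-z_j)=0$, so $m$-rigidity is generic rigidity in $\mathbb R^{m-1}$. This implies global rigidity in $\mathbb R^{m-2}$ (Jordán, 2017). A subgraph on at least $d+2$ vertices that is globally rigid in $\mathbb R^d$ forces $\mathrm{mlt}(G)\ge d+2$ (Bernstein et al., 2024). The cases $m\le2$ are immediate.

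**(P3)** For generic $x_v\in\mathbb R^n$, consider the equations $z_v=a_f'x_v$, $(v,f)\in I$, in the unknowns $z_v\in\mathbb R$ and $a_f\in\mathbb R^n$. They are independent if and only if every non-empty $I_0\subset I$, involving $s$ indices $v$ and $t$ indices $f$, has $|I_0|\le s+n(t-1)$ (Whiteley, 1989).

Several ideas below also have precedents. The common kernel of the stresses was used by Gortler, Healy and Thurston (2010), and its restrictions to vertex sets by Garamvölgyi (2023). Identity (3) extends the analysis of complete bipartite graphs by Bolker and Roth (1980). Lemma 4 counts ranks in the spirit of Villányi (2025), and Lemma 5 uses a minimal set in the manner of Mader (1972). The main new tool is Lemma 1.

Suppose that a subspace $K(X)\supset\langle X\rangle$ of $\mathbb R^V$ is assigned to every $X\in\mathbb R^{V\times m}$, $m\ge0$, with the following properties.

- (a) $K(X+y\xi')\subset K(X,y)$ for all $y\in\mathbb R^V$ and $\xi\in\mathbb R^m$.
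- (b) $K(DX)=DK(X)$ for every invertible diagonal $D$.
- (c) For each $J\subset V$, $\dim K(X)_J$ takes the same value $\kappa_m(J)$ at all generic $X$. At such an $X$, each $u\in K(X)$ extends locally to a smooth function $u(\cdot)\in K(\cdot)$.

Since $K(X,y)$ contains $K(X)$ and $y$, we have $\kappa_{m+1}(J)>\kappa_m(J)$ whenever $\kappa_m(J)<|J|$.

**Lemma 1.** *(i) If $\kappa_m(J)=m<|J|$, then $\kappa_j(J)=j$ for all $j\le m$.*

*(ii) Suppose that $\kappa_m(J)\le|J|-2$ and $\kappa_{m+1}(J)=\kappa_m(J)+1$, and let $X$ be generic with $m$ columns. Then some $Z\subset J$ with $|Z|=\kappa_m(J)-m$ satisfies $\mathbb R^Z\subset K(X)_J$ and $\kappa_{m+1}(J\setminus Z)=m+1<|J\setminus Z|$.*

*Proof of Lemma 1.* For (i), let $X$ be generic with $j$ columns. Then $K(X)_J\subset\langle X,Y\rangle_J$ for a dense set of matrices $Y$ with $m-j$ columns. As $m<|J|$, these spaces intersect in $\langle X\rangle_J$.

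For (ii), let $\bar y$ denote the class of $y_J$ in $\mathbb R^J/K(X)_J$. Fix $u\in K(X)$ and extend it as in (c). Let $T_\xi y$ be the class of the derivative of $u(X+\epsilon y\xi')$ at $\epsilon=0$. This is bilinear in $(\xi,y)$.

When $(X,y)$ is generic, the hypothesis gives $K(X,y)_J=K(X)_J+\mathbb Ry_J$. By (a), $T_\xi y$ is then a multiple of $\bar y$. By continuity, $T_\xi y\wedge\bar y=0$ for every $y$. The map $y\mapsto\bar y$ has rank at least two, so $T_\xi y=t(\xi)\bar y$ for a linear functional $t$.

Now take $y=e_i$ and $\xi=x_i$, so that $X+\epsilon y\xi'=D_\epsilon X$ with $D_\epsilon=I+\epsilon e_ie_i'$. By (b), $D_\epsilon^{-1}u(D_\epsilon X)\in K(X)$. Differentiating gives $t(x_i)\bar e_i=u_i\bar e_i$.

Put $Z=\{i\in J:\bar e_i=0\}$. Then $u_i=t(x_i)$ on $J\setminus Z$. As $u$ was arbitrary, $K(X)_J=\mathbb R^Z\oplus\langle X\rangle_{J\setminus Z}$. This space has codimension at least two, so $|J\setminus Z|\ge m+2$ and $|Z|=\kappa_m(J)-m$. Adding $y_J$ gives $\kappa_{m+1}(J\setminus Z)=m+1$. □

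**Lemma 2.** *Let $H$ be a graph on $V$ with $w$ edges, loops allowed. Suppose that $1\le m\le|V|$ and $w<\lfloor(|V|-m+1)^2/4\rfloor$. Then there is $V_1\subset V$ with $|V_1|>m$ such that, for generic $X\in\mathbb R^{V_1\times m}$, no non-zero matrix $X\Phi'+\Phi X'$ is supported on $H[V_1]$.*

*Proof of Lemma 2.* In this proof a stress is a symmetric $\Omega$ that vanishes on $H$ and has $\Omega X=0$. The common kernel $K(X)$ of the stresses satisfies (a)–(c).

Put $k=|V|-m+1$ and $c_j=|V|-\kappa_j(V)$. Let $s_j$ be the dimension of the space of stresses at a generic $X$ with $j$ columns. The map $\Omega\mapsto\Omega y$ takes values in $K(X)^\perp$, so $s_j-s_{j+1}\le c_j$. Also $s_{m-1}\ge k(k+1)/2-w$ and $c_{m-1}\le k$. If $c_{j+1}\le(c_j-2)_+$ for all $j\ge m-1$, then

$$w\ge k(k+1)/2-\sum_{i\ge0}(k-2i)_+=\lfloor k^2/4\rfloor,$$

contrary to assumption.

So Lemma 1(ii) applies to $J=V$ at some $j\ge m-1$. Put $V_1=V\setminus Z$, so that $|V_1|>j+1\ge m$. The stresses with $j+1$ columns vanish on the rows in $Z$, and hence are exactly those of $H[V_1]$. We now work on $V_1$ alone. By Lemma 1(i), $K(X)=\langle X\rangle$ for every generic $X$ with at most $m$ columns.

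Suppose that a non-zero $X\Phi'+\Phi X'$ is supported on $H[V_1]$, where $X$ is generic with at most $m$ columns. Take the number of columns minimal, and write $X=(X_0,y)$ and $\Phi=(\Phi_0,\psi)$. By minimality, $\psi\notin\langle X_0\rangle$.

Each stress $\Omega$ at $X_0$ is orthogonal to $X\Phi'+\Phi X'$, so $y'\Omega\psi=0$. Extend $\Phi$ smoothly as $y$ varies, and differentiate this identity in $y$. If also $\Omega y=0$, we obtain $\Omega\psi=0$. Hence $\psi\in K(X)=\langle X\rangle$. It follows that $y'\Omega y=0$ for every stress at $X_0$. Since $y$ is generic, these stresses all vanish, contradicting $K(X_0)=\langle X_0\rangle$. □

*Proof of the upper bound in Theorem 1.* Let $X$ be generic with $n\ge\beta(G)$ columns, and suppose that $\Omega\ne0$ is a positive semidefinite stress. After passing to an induced subgraph, we may assume that every $\omega_{ii}>0$. The row of $\Omega$ at a vertex of order at most $n$ would be a linear relation among at most $n$ generic vectors. So there is a piece $(R,\sigma)$ with $|R|+k\le n$, where $k=\lceil2\sqrt w\rceil$.

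Let $H$ be the graph of frustrated pairs. Since $w<\lfloor(k+1)^2/4\rfloor$, Lemma 2 applies to $H$ with $m=|V\setminus R|-k$. If $m=0$, take $V_1=V\setminus R$ instead. In both cases $Z=V\setminus(R\cup V_1)$ has fewer than $k$ elements, so $V_1$ meets the support of $\sigma$.

A symmetric $A$ satisfies $Y'AY=0$ exactly when $A=\tilde X\Phi'+\Phi\tilde X'$ for some $\Phi$, where $\langle\tilde X\rangle=\langle Y\rangle^\perp$. Therefore the matrices $y_iy_j'+y_jy_i'$, $ij\in H[V_1]$, are independent for generic $y_i\in\mathbb R^{k-|Z|}$.

Choose an $n\times(k-|Z|)$ matrix $N$ of full column rank that annihilates the rows of $X$ in $R\cup Z$ and is a rational function of those rows. Then $Y=XN$ vanishes on $R\cup Z$, is generic on $V_1$, and satisfies $\Omega Y=0$. Hence

$$\sum_{i,j\in V_1}(\sigma_i+\sigma_j)\,\omega_{ij}\,y_iy_j'=0.\tag{3}$$

Only frustrated pairs contribute. Independence gives $\omega_{ii}=0$ for each $i\in V_1$ with $\sigma_i\ne0$, a contradiction. Now apply (P1). □

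*Proof of Theorem 2.* Suppose that fewer than $\lfloor k^2/4\rfloor$ pairs are penalized. Apply Lemma 2 to the graph of these pairs, with $m=n+1$. Every generic flex of $G_M[V_1]$ then has $X\Phi'+\Phi X'=0$, so $G_M[V_1]$ is $(n+1)$-rigid. By (P2), $\mathrm{mlt}(G_M)>n$.

For the construction, let $j$ be the least positive integer with $j(j-1)/2\ge k$. Then $j\le n$ and $j<\sqrt{2k}+2$. Take a balanced complete bipartite graph on $k+j\le j(j+1)/2$ vertices, and add a set $R$ of $n-j$ vertices adjacent to all others. At most $(k+j)^2/4$ pairs are non-adjacent.

Use (3) with $\sigma$ given by the bipartition and with $y_i\in\mathbb R^j$. It involves only the independent matrices $y_iy_i'$. So every positive semidefinite stress is supported on $R$, and it vanishes because $|R|\le n$. □

We turn to the lower bound in Theorem 1. Call a set of edges *$c$-thick* if it contains $cn^2$ edges forming a graph of maximum degree at most $n$. If it is not $c$-thick, then all but $cn^2$ of its edges meet a set of at most $2cn$ vertices. To see this, take the vertices of degree $n$ in a maximal subgraph of maximum degree at most $n$.

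**Lemma 3.** *Let $F$ be an orientation of a simple graph of maximum degree at most $n$.*

*(i) If $|F|\ge24n^2$, the vectors $x_v\in\mathbb R^n$ are generic, and $x_u'Qx_v=0$ for every arc $uv$, then $Q=0$.*

*(ii) Suppose that $|F|\ge160n^2$ and that no vertex is both a head and a tail. Let $\mathcal D$ be a family of vertex sets, each receiving fewer than $24n^2$ arcs, any two of which share fewer than $n$ vertices. Then there are $4n$ disjoint groups of tails such that the set $J$ of heads of each group satisfies*

$$|J|\ge6n\quad\text{and}\quad|J\setminus A|\ge2n\ \text{ for all }A\in\mathcal D.\tag{4}$$

*Proof of Lemma 3.* We build the groups greedily, using the following observation. If a set receives at most half of the arcs leaving unused tails, then some unused tail sends at least half of its arcs outside that set.

For (i), a random bipartition gives $6n^2$ arcs whose heads and tails are disjoint. Build $n$ groups in turn. Add to the current group tails that send at least half of their arcs to heads new to that group, and stop when it has at least $n$ heads. A group uses fewer than $4n$ arcs, so $2n^2$ arcs always remain. The heads of an unfinished group receive fewer than $n^2$ arcs, so the process can continue.

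Specialize $x_u=e_b$ on the $b$th group. The matrices $x_ux_v'$ then span $\mathbb R^{n\times n}$, so they also span it generically.

For (ii), grow each group in the same way until it has at least $6n$ heads. This uses fewer than $14n$ arcs and gives fewer than $7n$ heads. At most one $A\in\mathcal D$ now violates (4), since two would share more than $2n$ vertices. Add tails that send at least half of their arcs to new heads outside $A$, until $2n$ heads lie outside $A$. This uses fewer than $6n$ further arcs.

All the groups together use fewer than $80n^2$ arcs. The set to be avoided at any step receives fewer than $13n^2+24n^2$ arcs, which is less than half of those remaining. □

Fix a graph and a generic $X$ with $n$ columns. For a linear map $T$ from the space of flexes to $\mathbb R^{n\times n}$, define

$$A_T=\{v:\phi_v=T(\Phi)x_v\text{ for every flex }\Phi\},\qquad T^*(\Phi)=-T(\Phi)'.$$

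We call $A_T$ a *cluster* if $|A_T|>n$. From (2) and Lemma 3(i) we obtain three facts.

- (A1) If $T_1\ne T_2$, then $|A_{T_1}\cap A_{T_2}|<n$.
- (A2) A vertex with $n$ neighbors in $A_T$ belongs to $A_{T^*}$.
- (A3) If $T_2\ne T_1^*$, the set of edges between $A_{T_1}$ and $A_{T_2}$ is not $24$-thick.

Set $\varepsilon=1/3200$, $C_1=400/\varepsilon$, $L=50C_1$ and $\delta=4Ln/\varepsilon$. Let $\mathcal T$ be the finite set of maps $T$ with $\max(|A_T|,|A_{T^*}|)\ge Ln$. Partition $\bigcup_{T\in\mathcal T}A_T$ into possibly empty *parts* $P_T\subset A_T$, and call the remaining vertices *free*.

The *units* are the parts, each of weight $n$, and the free vertices, each of weight one. A part $P_T$ is *heavy* if the set of edges from $P_T$ to the complement of $A_T\cup A_{T^*}$ is $C_1$-thick.

**Lemma 4.** *If the minimum degree is at least $\delta$, then the free vertices and the heavy parts carry at most $1/100$ of the total weight.*

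*Proof of Lemma 4.* For any number of columns, call a flex *admissible* if it is linear on each part. With $n$ generic columns, every flex is admissible. Let $K(X)$ be the span of the columns of $X$ and of all admissible flexes at $X$.

If $\Phi$ is admissible at $X+y\xi'$, then $(\Phi,\Phi\xi)$ is admissible at $(X,y)$. This gives (a), and (b) and (c) are clear. We need two further properties of $K$.

First, if $J$ satisfies (4) with $\mathcal D$ the family of clusters, then

$$\kappa_{3n}(J)\ge5n.\tag{5}$$

Otherwise the non-decreasing sequence $\kappa_m(J)-m$, $n\le m\le3n$, lies in $[0,2n)$ and has two equal consecutive terms. Lemma 1 then gives $Z$ with $|Z|<2n$ and $\kappa_n(J\setminus Z)=n$. So $J\setminus Z$ lies in a cluster, contrary to (4).

Second, for generic $(X,y)$, each $u\in K(X)$ agrees modulo $\langle X\rangle$ with the last column of an admissible flex at $(X,y)$. It suffices to treat $u=\Phi\xi$. Extend $\Phi$ to admissible flexes $\Phi_\epsilon$ at $X+\epsilon y\xi'$. Then $\Phi_\epsilon\xi$ is such a last column for small $\epsilon\ne0$. The last columns form a linear space, so we may let $\epsilon\to0$.

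Now declare each unit to be *basic* independently with probability $\varepsilon$, and let $B$ be the union of the basic units. For each heavy part, fix $C_1n^2$ edges witnessing its thickness. A non-basic unit is *active* if it is a free vertex with at least $2Ln$ neighbors in $B$, or a heavy part with at least $160n^2$ of its fixed edges ending in $B$.

By (A2), a free vertex has at most $n$ neighbors in any unit, and it expects at least $4Ln$ in $B$. By (A3), a heavy part sends at most $24n^2$ fixed edges to any unit, and it expects $400n^2$ to end in $B$. By Chebyshev's inequality, each free vertex and each heavy part is active with probability at least $1/2$. We will show that, for every outcome,

$$\text{active weight}\le16\times\text{basic weight}.\tag{6}$$

Taking expectations then proves the lemma, since $32\varepsilon=1/100$.

Take a generic $X=(X_0,Y)$, where $X_0$ has $3n$ columns and $Y$ has $n$. Let $\mathcal E_0$ be the space of $\Phi\in\mathbb R^{B\times4n}$ that are linear on each basic unit. Its dimension is at most $16n$ times the basic weight.

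List the active units as $P_1,P_2,\ldots$. Let $\mathcal E_l$ consist of the $\Phi\in\mathcal E_{l-1}$ for which some matrix $Q$ satisfies

$$x_u'\phi_v+x_v'Qx_u=0\quad\text{for all edges }uv\text{ with }u\in P_l,\ v\in B.\tag{7}$$

The space $\mathcal E_{l-1}$ contains the restriction to $B$ of every admissible flex at $X$. It does not depend on the rows of $X$ in $P_l$. So specializing those rows in (7) cannot reduce the dimension of the space of solutions $(\Phi,Q)$.

Suppose that $P_l$ is a part. By (A1), (A3) and Lemma 3(ii), it contains $4n$ disjoint groups with sets of heads $J_b\subset B$ satisfying (4). Specialize $x_u=e_b$ on the $b$th group. Equation (7) then gives

$$(\Phi e_b)_{J_b}=-(XQe_b)_{J_b},\qquad b=1,\ldots,4n,$$

which determines $Q$ from $\Phi$. Hence $\dim\mathcal E_{l-1}-\dim\mathcal E_l$ is at least the rank on $\mathcal E_{l-1}$ of the map

$$\Phi\mapsto\big((\Phi e_b)_{J_b}\bmod\langle X\rangle_{J_b}\big)_{b>3n}.$$

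By the second property of $K$, applied to each column of $Y$, the last $n$ columns of an admissible flex can be prescribed arbitrarily in $K(X_0)$, modulo $\langle X_0\rangle$. By (5), the rank is at least $n(5n-4n)=n^2$.

Suppose instead that $P_l$ is a free vertex $u$. Its set $J$ of neighbors in $B$ satisfies (4), because a cluster either has fewer than $Ln$ vertices or, by (A2), contains fewer than $n$ neighbors of $u$. Use the unknown vector $Qx_u$ in place of $Q$, and specialize $x_u=e_{4n}$. The same argument shows that the dimension falls by at least $n$.

Each active unit thus lowers the dimension by at least $n$ times its weight. This proves (6). □

**Lemma 5.** *A non-empty graph with no $n$-rigid subgraph has either a vertex of order at most $Cn$, or a piece of order at most $Cn$ whose support has fewer than $n(n+1)/2$ vertices.*

*Proof of Lemma 5.* We may assume that the minimum degree is at least $C_2n$, where the absolute constant $C_2$ is large in terms of $L$ and $\delta/n$. For $U\subset V$, let $d_U(v)$ be the number of neighbors of $v$ outside $U$, and put

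$$\partial(U)=\sum_{v\in U}\min\{\delta,d_U(v)\}.$$

Choose an inclusion-minimal $U$ with

$$|U|\ge Ln,\qquad\partial(U)\le\delta Ln/2.\tag{8}$$

This is possible because $V$ satisfies (8). Some $v\in U$ has $d_U(v)<\delta$, so $|U|>C_2n-\delta$. A vertex of $U$ with fewer than $\delta$ neighbors in $U$ would contribute $\delta$ to $\partial(U)$, and removing it would preserve (8). Hence $G[U]$ has minimum degree at least $\delta$.

Apply Lemma 4 to $G[U]$, and put $t=|\mathcal T|$. Then $t\ge1$, there are at most $t/99$ heavy parts, and there are at most $nt/99$ free vertices.

We claim that

$$\sum_{T\in\mathcal T}|A_T|-\Big|\bigcup_{T\in\mathcal T}A_T\Big|\le n(t-1).$$

Otherwise, take a minimal set of incidences $v\in A_T$ that violates the inequality in (P3). It involves at least two maps $T$. Deleting one incidence leaves independent equations, so the solution space has dimension at most $n$. Thus all the vectors $a_T$ agree in every solution. Each coordinate of each flex is a solution, so the maps involved are equal, a contradiction.

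Call a vertex *shared* if it belongs to $A_T$ for two or more $T\in\mathcal T$. By the claim, there are at most $2nt$ incidences at shared vertices.

Let $g\ge t/2$ be the number of classes $\{T,T^*\}$ in $\mathcal T$, and suppose that $g\ge2$. At most $2g/99$ classes have a heavy part. At most $4g/100$ have more than $100n$ shared vertices. At most one has parts contributing more than $3\delta Ln/8$ to $\partial(U)$. So some class $\{T,T^*\}$ has none of these properties.

All but $2C_1n^2$ of the edges of $G[U]$ from $P_T\cup P_{T^*}$ to the complement of $A_T\cup A_{T^*}$ meet a set $R_1\subset U$ of at most $4C_1n$ vertices. The set $U_1=A_T\cup A_{T^*}\cup R_1$ has at least $Ln$ vertices, and

$$\partial(U_1)\le\delta(100n+4C_1n)+2C_1n^2+3\delta Ln/8\le\delta Ln/2.$$

Another class has a cluster of size at least $Ln$. By (A1), fewer than $2n+4C_1n<Ln$ of its vertices lie in $U_1$. So $U_1\ne U$, contradicting minimality.

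Hence $\mathcal T=\{T,T^*\}$. There are fewer than $n$ free vertices, so by (A2) a free vertex would have degree less than $3n$ in $G[U]$. Therefore $U=A_T\cup A_{T^*}$.

Since $G[U]$ is not $n$-rigid, $T\ne T^*$. So $Q=T(\Phi)+T(\Phi)'$ is non-zero for some flex $\Phi$. By (2), $x_v'Qx_v=0$ for all $v\in U$, and genericity gives $|U|<n(n+1)/2$. Also $x_u'Qx_v=0$ for every edge inside $A_T$ or inside $A_{T^*}$. By Lemma 3(i), all but $24n^2$ of these edges meet a set of at most $48n$ vertices.

Let $R$ consist of that set, the set $A_T\cap A_{T^*}$, and the vertices of $U$ with $d_U(v)\ge\delta$. Then $|R|\le49n+Ln/2\le Ln$. Put $\sigma=1$ on $A_T\setminus R$, $\sigma=-1$ on $A_{T^*}\setminus R$, and $\sigma=0$ outside $U$. Then $w\le25n^2+\delta Ln/2$, a bound that does not involve $C_2$. The support has more than $C_2n-\delta-Ln$ vertices. For large $C_2$ this exceeds $2\sqrt w$, so $(R,\sigma)$ is the required piece. □

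*Proof of the lower bound in Theorem 1.* Put $n=\mathrm{mlt}(G)+1$. By (P2), Lemma 5 applies to every non-empty induced subgraph of $G$. Hence $\beta(G)\le Cn\le2C\,\mathrm{mlt}(G)$. □

*Proof of Theorem 3.* Take the disjoint union of $a$ balanced complete bipartite graphs on $h$ vertices and one on $r$ vertices. By (3), applied to each component, its threshold is at most $n$. It has at least $(ah^2+r^2-a-1)/4$ edges.

Conversely, let $\mathrm{mlt}(G)\le n$. Apply Lemma 5 repeatedly with $n+1$ in place of $n$, each time deleting the vertex or the support of the piece. A support of size $s$ has $s\le h+n$ and $w\le s\sqrt w/2$. It therefore meets at most

$$s^2/4+s|R|+w\le\min(s,h)^2/4+Cns$$

edges. The sizes $s$ sum to at most $p$, so by convexity the terms $\min(s,h)^2$ sum to at most $ah^2+r^2$. □

*Proof of Corollary 1.* We first give a procedure that, for a graph and an integer $n$, finds a vertex or piece of order at most $10n$ whenever there is one of order at most $n$. We may assume that the minimum degree is at least $10n$.

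Form a network with nodes $i^+$ and $i^-$ for $i\in V$, and with a link $i^+j^-$ whenever $i=j$ or $ij\in E$. Deleting a node costs $n$, and deleting a link costs one. For each vertex $v$, choose a set $N$ of $10n$ neighbors. Compute a cheapest deletion that separates $N^+$ from $N^-$, where these nodes may themselves be deleted. This is a minimum cut problem.

Suppose that $(R,\sigma)$ is a piece of order at most $n$. Some $v$ in its support lies on at most $\sqrt w$ frustrated edges, and we may assume that $\sigma_v=-1$. Then all but at most $n$ members of $N$ have sign $1$. Delete both copies of these exceptions and of the vertices in $R$. Also delete the at most $2w$ remaining links that leave $\{i^+:\sigma_i=1\}\cup\{i^-:\sigma_i=-1\}$. This separates $N^+$ from $N^-$ at a cost below $5n^2$.

Conversely, take any separating deletion of cost below $5n^2$. Let $R$ be the set of vertices with a deleted copy, and let $W$ be the set of nodes still reachable from $N^+$. For $i\notin R$, put $\sigma_i=1(i^+\in W)-1(i^-\in W)$. Each frustrated pair has a deleted link, and $\sigma=1$ on $N\setminus R$. So $|R|<5n$, $w<5n^2$, and $(R,\sigma)$ is a piece of order at most $10n$.

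Now run the procedure repeatedly. At each step delete the vertex found, or a vertex $v$ in the support of the piece found that lies on at most $\sqrt w$ frustrated edges. If $n\ge\beta(G)$, this empties the graph.

If the graph is emptied, then $\beta(G)\le15n$. To see this, let $v$ be the first deleted vertex of a given set $U$, and suppose that it came from a piece, the other case being clear. Either $U$ contains $2\sqrt w$ vertices of the support, so that the piece restricts to a piece of $G[U]$, or $v$ has order at most $|R|+3\sqrt w$ in $G[U]$.

The least successful $n$ therefore satisfies $n\le\beta(G)\le15n$, and Theorem 1 completes the proof. □

*Proof of Corollary 2.* Put $n=\mathrm{mlt}(G)$, and apply Lemma 5 with $n+1$ to any non-empty induced subgraph. If it gives a piece, then the larger sign class has at least $\sqrt w$ vertices. One of these lies on at most $2\sqrt w$ frustrated edges, so its degree is at most $(n+1)(n+2)/4+|R|+2\sqrt w$. Hence the degeneracy of $G$ is at most $n^2/4+Cn$. The generic completion rank exceeds the degeneracy by at most one. □

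## References

Ben-David, E. (2014). Sharper lower and upper bounds for the Gaussian rank of a graph. arXiv:1406.4777.

Bernstein, D. I. (2026). Rigidity theory in statistical inference. arXiv:2601.10864.

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M. and Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability* **34** 3288–3319.

Bernstein, D. I., Gortler, S. J. and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.

Blekherman, G. and Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. *Discrete & Computational Geometry* **61** 303–324.

Bolker, E. D. and Roth, B. (1980). When is a bipartite graph a rigid framework? *Pacific Journal of Mathematics* **90** 27–44.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics* **20** 263–270.

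Dempster, A. P. (1972). Covariance selection. *Biometrics* **28** 157–175.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9** 432–441.

Garamvölgyi, D. (2023). Stress-linked pairs of vertices and the generic stress matrix. Preprint.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *American Journal of Mathematics* **132** 897–939.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli* **24** 386–407.

Jordán, T. (2017). Extremal problems and results in combinatorial rigidity. In *Proceedings of the 10th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*.

Jordán, T., Liu, X. and Villányi, S. (2025). Degree sum conditions for graph rigidity. Preprint.

Krivelevich, M., Lew, A. and Michaeli, P. (2024). Minimum degree conditions for graph rigidity. Preprint.

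Mader, W. (1972). Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* **37** 86–97.

Rothman, A. J. and Forzani, L. (2014). On the existence of the weighted bridge penalized Gaussian likelihood precision matrix estimator. *Electronic Journal of Statistics* **8** 2693–2700.

Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics* **40** 238–261.

Villányi, S. (2025). Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *Journal of Combinatorial Theory, Series B* **173** 1–13.

Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* **4** 75–95.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94** 19–35.
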